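# Learning From Manipulated Interactions: Vanishing Gains on Rings and a Percolation Limit for Small Markups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who sees which friends interact can infer one buyer's preference from another's purchase. Lin, Duan, and Huang showed that, with two buyers, she benefits from such learning even when the buyers manipulate their interactions. This paper shows that the benefit can vanish in large networks. Let $\varepsilon$ be the relative markup between the low and the high price. We first consider a ring of $N$ buyers under a uniform prior, where each buyer knows only his own and his neighbors' preferences. Fix the cost of hiding a tie at any positive fraction, below one, of the price difference. As $\varepsilon\to0$ with $N\varepsilon\to\infty$, there is an equilibrium in which only about $\varepsilon/2$ of the ties are manipulated, yet the seller keeps a vanishing share of her gain from learning. We then identify what protects the seller. On every large network, every equilibrium leaves her a share of at least, asymptotically, the probability that a high-preference buyer borders a very large group of low-preference buyers. On bounded-degree networks, this percolation bound is tight as the markup and the relative hiding cost vanish, provided buyers may receive additional private signals. In that limit and under a uniform prior, her guaranteed share is $0$ when degrees are at most three, and about $85.4\%$ on 4-regular networks of large girth.

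## I. Introduction

Friends with similar tastes tend to discuss the same products. A seller with access to these discussions learns who agrees with whom, although she does not learn who values her product highly. A single purchase decision can settle the second question for a whole network. Buyers who anticipate this may stop talking to like-minded friends.

Lin, Duan, and Huang [1] modeled this conflict and solved it for two buyers. They found that learning pays under buyer awareness whenever it pays without it [1, Prop. 6], and that awareness costs at most $8.3\%$ of revenue [1, Prop. 7]. For $N$ unaware buyers, they showed that one test reveals the entire network [1, Prop. 8]. They also gave networks in which knowing some buyers' preferences is useless [1, Prop. 11]. That example needs a markup below $1/N$, where learning is unprofitable even without manipulation. The general equilibrium and the role of network structure were left open. This leads to our first question.

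**Question 1.** *When secret learning would extract almost all surplus, can buyer manipulation remove almost all of the seller's gain?*

A buyer can hide an agreement, but he cannot fake one, and low-preference buyers have no reason to hide anything. Some information therefore survives every manipulation, which raises a second question.

**Question 2.** *What share of the gain does a given network guarantee to the seller?*

We study both questions for small markups. Our contributions are as follows.

- *Loss of almost the entire gain on a ring.* Under a uniform prior, we answer Question 1 affirmatively in the multi-buyer game of [1], with buyers who know only their neighbors. For a small markup $\varepsilon$ and $N\gg1/\varepsilon$, some equilibrium leaves the seller an arbitrarily small share. This holds at every fixed relative hiding cost below one. Above one, she keeps almost everything.

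- *The price of a hidden tie.* In that equilibrium, a vanishing fraction of ties is hidden. We prove that each hidden tie in the region where the seller personalizes prices costs her, asymptotically, one lost sale. We also prove that the buyer who hid it almost always escapes the high price. These two facts give the limiting manipulation rate $\varepsilon/2$.

- *A percolation limit.* For every prior and network, we bound the seller's share from below in all equilibria by a site-percolation probability, up to an explicit error. On large bounded-degree networks, we match the bound when the markup and the relative hiding cost vanish and buyers may receive additional private signals.

Our negative results concern the worst equilibrium. They also concern the gain from learning, which is a small part of total revenue when the markup is small. They thus limit the conclusion of [1, Prop. 6] and do not contradict the $8.3\%$ bound.

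Section II reviews related work and Section III presents the model. Section IV analyzes the ring, Section V treats general networks, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

### A. Pricing With Manipulable Buyer Data

The closest work is [1] and its conference version [2]. We borrow two ideas from it: a seller's indifference can sustain random manipulation [1, Prop. 4], and high-preference buyers can detach themselves from identified ones [1, Prop. 11]. The same authors studied users who limit their exposure to a profiling technology [3]. Conitzer et al. [4] let consumers hide their own purchase histories. Wei et al. [5] showed how network-based credit scores change the formation of ties. In contrast, we bound what a seller can earn by adaptively testing a large manipulated network.

### B. Costly Search and Robust Prediction

Our seller searches for hidden ties and pays only for refused offers. Search with such one-sided costs appears in posted pricing [6] and in auditing [7]. Our proof that manipulators escape adapts the repeated square-root phenomenon of Kleinberg and Leighton [6], using the classical bound on monotone subsequences of a random permutation [8]. Taking the worst case over the buyers' information follows Bergemann and Morris [9]. The local modification in Appendix E is a finite-energy argument from percolation theory [10].

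## III. System Model

We use the multi-buyer model of [1]. The seller (she) faces $N$ buyers (he) on a connected graph $G$, whose edges we call *ties*. Each buyer is independently *high*, with value $v_H$ and probability $\alpha\in(0,1)$, or *low*, with value $v_L\in(0,v_H)$. The main model of [1] has $\alpha=1/2$.

### A. Social Interactions in Stage I

Each buyer knows his own type and those of his neighbors. The buyers simultaneously choose an interaction frequency, $0$ or $1$, toward each neighbor. Social utilities are those of [1, Table I], summed over neighbors. Only two of their features matter, and both hold whatever the neighbor does:

- Choosing $0$ toward a neighbor of the same type costs $1-l\in(0,1)$.
- Choosing $1$ toward a neighbor of the other type has a positive cost.

A tie is *open* if both ends choose $1$, and *closed* otherwise. A *cluster* is a connected component of the graph of open ties.

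### B. Personalized Pricing in Stage II

The seller sees which ties are open. The buyers then arrive in uniformly random order. Knowing the arriving buyer's identity and all earlier purchases, she offers him $v_L$ or $v_H$; other prices are dominated [1, Lemma 4]. He buys if the price is at most his value. The seller cannot commit, and the solution concept is perfect Bayesian equilibrium (PBE).

### C. Game Formulation

Define the price difference, the markup, and the relative hiding cost by
$$\Delta=v_H-v_L,\qquad \varepsilon=\Delta/v_L,\qquad \gamma=(1-l)/\Delta .$$

Low buyers never earn a purchase surplus, so they interact truthfully [1, Prop. 10]. Hence low–low ties are open and low–high ties are closed, and a high buyer also chooses $0$ toward his low neighbors. His only remaining decision is which ties to high neighbors to *cut*. He minimizes
$$\Pr(\text{he is offered }v_H)+\gamma\cdot(\text{number of ties he cuts}).$$
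Histories that no pattern of cuts can produce affect no incentive, and we ignore them.

Let $T$ and $F$ count the accepted and the refused offers of $v_H$, and let $\Pi$ be expected revenue. We measure the seller's *share* of the largest possible gain over the uniform price $v_L$:
$$S=\frac{\Pi-Nv_L}{\alpha N\Delta}=\frac{\mathbb E T-\mathbb E F/\varepsilon}{\alpha N}.\tag{1}$$

### D. Two Benchmarks

In the *no-learning benchmark*, the seller has no social data. She charges $v_L$ when $\varepsilon<(1-\alpha)/\alpha$, so $S=0$.

In the *undisclosed-learning benchmark*, nobody cuts. Testing the first arrival reveals all types, so
$$S\ge1-\frac{1-\alpha}{\alpha N\varepsilon},$$
with equality when $\alpha=1/2$ and $N\varepsilon\ge1$ [1, Prop. 8].

For small $\varepsilon$ and large $N\varepsilon$, the share $S$ is therefore essentially the fraction of the undisclosed gain that survives buyer awareness.

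## IV. PBE Analysis on a Ring

In this section, $G$ is the cycle on $N$ buyers and $\alpha=1/2$.

### A. A Class of Manipulation Strategies

An *option* $t$ consists of a side (left or right) and a type. A buyer *has* option $t$ if he and his neighbor on that side are high, and his other neighbor has that type. This happens with probability $1/8$. He *exercises* the option by cutting the tie on that side only.

**Definition 1.** A *thin profile* is a vector $\rho=(\rho_t)$ indexed by the four options. Independently of the others, a buyer exercises each option $t$ that he has with probability $\rho_t$, and he never exercises two. The *cut rate* is $\delta=\frac18\sum_t\rho_t$, the expected number of cuts per buyer.

### B. The Seller's Learning From Rarely Cut Ties

The next three lemmas concern any sequence of instances with $\varepsilon\to0$ and $N\varepsilon\to\infty$. Each instance has a thin profile with $\varepsilon/4\le\delta\le\varepsilon$, and a rotation-invariant, possibly randomized, best response $\pi$ of the seller. Put $h=\mathbb ET/N$ and $f=\mathbb EF/N$. Since she could always charge $v_L$,
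$$S=2(h-f/\varepsilon)\ge0,\qquad f\le\varepsilon h\le\varepsilon/2.\tag{2}$$

**Lemma 1.** $S\ge1-2\delta/\varepsilon-o(1)$.

The seller can sweep along the ring with sparse tests and correct her prediction after each refusal. This loses about one sale per cut. The next lemma shows that no adaptive policy is cheaper, even one that serves only selected parts of the ring.

**Lemma 2.** $f\ge2\delta h-o(\varepsilon)$.

The factor $2$ arises because each high buyer accounts for two ties on average. Lemmas 1 and 2 place the seller's break-even point at $\delta=\varepsilon/2$.

It remains to explain why anyone cuts. Let $q_t$ be the probability that a buyer is offered $v_H$, given that he has option $t$ and exercises it while the others follow $\rho$. This is defined even if $\rho_t=0$.

**Lemma 3.** $q_t=o(1)$ for every option $t$.

The seller can afford a bounded number of refusals per cut. That is enough to notice a cut, but under random arrivals it is not enough to locate it.

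### C. The Equilibrium

**Proposition 1.** *Consider the ring with $\alpha=1/2$, where each buyer knows only his own and his neighbors' types. For every $\gamma\in(0,1)$ and $\eta>0$, there is $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $N\varepsilon\ge1/\varepsilon_0$, then some PBE has a thin profile with*
$$|\delta/\varepsilon-1/2|\le\eta\qquad\text{and}\qquad S\le\eta.$$
*If instead $\gamma>1$ and $N\varepsilon\ge1$, then every PBE has $S=1-1/(N\varepsilon)$.*

The worst equilibrium share thus jumps from nearly $0$ to nearly $1$ at $\gamma=1$.

The intuition is as follows. Below the break-even rate, the seller charges $v_H$ to almost every high buyer, so cutting is attractive. Above it, she almost never charges $v_H$, so cutting is wasteful. Equilibrium holds her at the break-even rate, where lost sales cancel the markups she collects. Her off-path beliefs in this equilibrium are limits of Bayesian beliefs under small trembles.

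## V. General Networks

We now allow any prior and any connected network. The model of [1] does not specify what a buyer knows about distant buyers, so we also allow any *information structure*. This gives each buyer a private signal from a finite set, in addition to his own and his neighbors' types. The signals may be correlated with all types and with each other. They are independent of the arrival order and hidden from the seller.

### A. A Guarantee in Every Equilibrium

A *low component* is a connected component of the subgraph induced by the low buyers. Each one is a cluster, whatever the high buyers do.

**Definition 2.** Fix an integer $k\ge1$. A low component or a cluster is *large* if it has more than $k$ buyers. A high buyer is *exposed* if he is adjacent to a large low component. Let
$$\theta_k(G)=\frac{\mathbb E[\text{number of exposed buyers}]}{\alpha N}.$$

**Proposition 2.** *If $\varepsilon\le1$, then for every $k$, $\gamma$, and information structure, every PBE satisfies*
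$$S\ge\theta_k(G)-\frac1{\alpha\varepsilon k}.$$

One refusal in a large low component certifies that its whole boundary is high. No cut can remove this evidence.

### B. A Matching Equilibrium

**Proposition 3.** *Fix $\alpha$ and integers $k>D\ge2$. There are $\varepsilon_0,\gamma_0,N_0>0$, depending only on $(\alpha,D,k)$, with the following property. Let $G$ be connected, with maximum degree at most $D$ and $N\ge N_0$. If $\varepsilon\le\varepsilon_0$ and $\gamma\le\gamma_0$, then some information structure admits a pure-strategy PBE in which the seller offers $v_H$ to exactly the exposed buyers. In particular, $S=\theta_k(G)$.*

Here the high buyers split into random small groups that could pass for low components. Unlike Proposition 1, the construction uses signals to coordinate the buyers and unfavorable off-path beliefs to discipline them.

### C. Impact of Network Structure

Let $S_{\min}(G)$ be the infimum of $S$ over all information structures and PBEs, at given $\alpha$, $\varepsilon$, and $\gamma$.

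**Corollary 1.** *Fix $\alpha$. Let $G_1,G_2,\dots$ be connected networks of uniformly bounded degree and growing size. Suppose $\theta_k(G_j)\to\theta_k$ for each $k$, and put $\theta=\lim_k\theta_k$. Then $\liminf_jS_{\min}(G_j)\ge\theta$ for all $\varepsilon\le1$ and $\gamma>0$, and*
$$\lim_{(\varepsilon,\gamma)\to(0,0)}\ \limsup_{j\to\infty}S_{\min}(G_j)=\theta.$$

For the lower bound, let $j\to\infty$ and then $k\to\infty$ in Proposition 2. The upper bound follows from Proposition 3 with $k$ arbitrarily large.

When the networks converge locally [11], $\theta$ is the probability that a low buyer belongs to an infinite low component of the limit. Two examples with $\alpha=1/2$ show how strongly it depends on degree.

- *Degrees at most three.* The low component explored from a neighbor of a high buyer is dominated by a branching process with $\mathrm{Bin}(2,1/2)$ offspring. This process dies out, so $\theta=0$.
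- *4-regular networks with girth tending to infinity.* A neighbor fails to lead to an infinite low component with probability $q$, the least root in $[0,1]$ of $q=(1+q^3)/2$. Thus $q=(\sqrt5-1)/2$ and $\theta=1-q^4=(3\sqrt5-5)/2\approx0.854$.

## VI. Conclusion

The two-buyer finding that learning pays despite manipulation has no network-independent extension in terms of the share retained. On a long ring with a uniform prior and a small markup, rare cuts can remove almost all of the gain. Percolation of the low buyers protects the seller in every equilibrium. On bounded-degree networks, it is her only protection in the worst case over information structures, as the markup and the relative hiding cost vanish.

Several questions remain open. We do not claim that the ring equilibrium is unique, and its proof needs the uniform prior and gives no explicit $\varepsilon_0$. We also do not know whether the percolation bound is tight on general networks when buyers know only their neighbors.

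## Appendix A: Proof of Lemma 1

It suffices to give one policy with the stated share. To *test* a buyer is to offer him $v_H$. The type *predicted* for buyer $i$ from a tested buyer $i'$ is the type he would have if no tie between them were cut.

Put $w=\lceil\varepsilon^{-2/3}\rceil$, $m=\lceil\varepsilon^{-1/2}\rceil$, and $\beta=\varepsilon^{1/12}$. Divide the ring into segments of $w$ consecutive buyers, discarding fewer than $w$ buyers. Group consecutive segments into batches of $m$, the last batch possibly shorter. There are at most $N/(wm)+1=o(\varepsilon N)$ batches.

We may assume that arrival times are independent and uniform on $[0,1]$, since the seller can draw and sort such times herself. Divide $[0,\beta]$ into $m$ equal slots. She offers $v_L$ except in the following two cases.

1. In slot $j$, in each batch, she tests the first arrival from segment $j$ who is predicted high from the batch's latest tested buyer. If the batch has no test yet, she tests the first arrival from that segment.
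2. After time $\beta$, she considers each pair of such tests in adjacent segments of a batch where the second was accepted. She offers $v_H$ to the buyers between them who are predicted high from the first. She abandons that stretch after one refusal.

*Refusals.* In case 1, every refusal after a batch's first test implies a cut since the previous tested buyer. These stretches share no ties, so case 1 contributes at most $\delta N+o(\varepsilon N)$ expected refusals.

In case 2, the stretch contains an even number of cut ties, so a refusal requires at least two. Each buyer cuts with conditional probability at most $8\delta$, independently given the types. The expected number of these refusals is therefore $O((N/w)\delta^2w^2)=o(\varepsilon N)$.

*Acceptances.* Consider a high buyer in a segment $j$ that is neither first nor last in its batch. This excludes only $o(N)$ buyers. Suppose he arrives after time $\beta$, the stretch formed by segments $j-1,j,j+1$ contains no cut, and each of these segments has arrivals of both types in its slot.

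Within each of the three segments, the predictions are all right or all wrong, so each receives a test. The last two tests are accepted, and the buyer is offered $v_H$. The suppositions fail with probability at most
$$\beta+O(\delta w)+6\bigl(1-\beta/(2m)\bigr)^w=o(1).$$
Hence $\mathbb ET\ge N/2-o(N)$, and (1) gives the lemma. ∎

## Appendix B: Proof of Lemmas 2 and 3

Fix $\Lambda\ge1$ and integers $A\ge1$, $n\ge3$. Here $o(1)$ refers to the sequence of instances with these three numbers fixed, and $O(\cdot)$ hides absolute constants. We write $\omega$ for any quantity of the form $O(\Lambda/\sqrt n)+o(1)$.

Let $M$ be the least multiple of $n$ with $M\ge\Lambda/\varepsilon$. Eventually $1/4\le\delta M\le2\Lambda$ and $M+2\le N$. The *window* consists of buyers $0,\dots,M$, and its *cells* are the intervals $[jn,(j+1)n]$.

We use the Mecke formula [12, Thm. 4.1]. For a Poisson process $\mathcal P$ of rate $\delta$ on $(0,M)$ and measurable $g\ge0$, it states that
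$$\mathbb E\sum_{\tau\in\mathcal P}g(\tau,\mathcal P)=\delta\int_0^M\mathbb E\,g(\tau,\mathcal P\cup\{\tau\})\,d\tau.$$

### Step 1: Replacing the cuts by a Poisson process

Let $s_i=+1$ if buyer $i$ is high and $s_i=-1$ otherwise. Let $y_i=+1$ if tie $(i,i+1)$ is open and $y_i=-1$ otherwise. Then $s_{i+1}=s_iy_i$, except that the sign is reversed when the tie is cut. We compare four models.

- The *real* model is play under $\rho$.
- The *deviation* model picks a buyer uniformly among the positions $jn+i$ in the window with $2\le i\le n-1$. It conditions on his having option $t$ and makes him exercise it.
- In the *ideal* model, $s_0,y_0,\dots,y_{M-1}$ are independent uniform signs, and the cuts form an independent Poisson process $\mathcal P$ of rate $\delta$. The types are
$$s_i=s_0y_0\cdots y_{i-1}\,u(i),\qquad u(z)=(-1)^{|\mathcal P\cap(0,z)|}.$$
- The *augmented* model adds one uniform point of $(0,M)$ to $\mathcal P$.

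Let $Z$ consist of $s_0$, the signs $y_i$, and the number of cut ties (or Poisson points) in each cell. Let $W$ consist of all types and tie states outside the window, the arrival order, and the pure policy drawn from $\pi$.

To *trim* the real or deviation model is to forbid cuts by buyers $0,n,\dots,M$. After trimming, $W$ depends on the window only through $(s_0,s_M)$. We use this same conditional law of $W$ in the two Poisson models. Pure policies offer $v_L$ at histories where they are undefined.

**Lemma A1.** *The laws of $(Z,W)$ in the real and ideal models are within $\omega$ in total variation. The same holds for the deviation and augmented models.*

*Proof.* Trimming changes the outcome with probability $O(\delta M/n+\delta)=\omega$. After trimming, the cells can be generated in order, each depending on the past only through the type of its left endpoint.

Fix that type, and number the cell's buyers $0,\dots,n$. Put $\hat s_i=s_0y_0\cdots y_{i-1}$. If nobody cuts, the types are $\hat s$; let $I_{i,t}(y)$ indicate that buyer $i$ has option $t$ under these types. If only the tie specified by $(i,t)$ is cut, the types are $\hat s$ with the signs reversed beyond that tie; let $J_{i,t}(y)$ indicate that $i$ has option $t$ under those types.

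Each indicator prescribes one value of $(\hat s_{i-1},\hat s_i,\hat s_{i+1})$. For uniform $y$, the signs $\hat s_1,\dots,\hat s_n$ are independent and uniform, so indicators at least three positions apart are independent. Hence $\sum_{i=1}^{n-1}I_{i,t}$ and $\sum_{i=1}^{n-1}J_{i,t}$ differ from $n/8$ by $O(\sqrt n)$ in mean absolute value.

The probabilities of seeing $y$ with no option exercised, and with exactly one, are respectively
$$2^{-n}\Bigl(1-\sum_{i,t}\rho_tI_{i,t}(y)+O(\delta^2n^2)\Bigr),\qquad 2^{-n}\Bigl(\sum_{i,t}\rho_tJ_{i,t}(y)+O(\delta^2n^2)\Bigr).$$
Two or more options are exercised with probability $O(\delta^2n^2)$. The ideal model obeys the same formulas with both sums replaced by $\delta n$. The distance per cell is thus $O(\delta\sqrt n+\delta^2n^2)$. Coupling the $M/n$ cells successively gives the first claim.

For the second claim, place the deviator and the extra point in the same uniformly chosen cell. The conditioning does not involve earlier cells. Except with probability $O(\delta n)$, that cell has no other cut. Up to this error, its data $y$ have probability
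$$2^{-n}\frac8{n-2}\sum_{i=2}^{n-1}J_{i,t}(y),$$
which is within $O(1/\sqrt n)$ of uniform in total variation. The other cells couple as before. ∎

### Step 2: The seller rarely tests near a cut

The *stopped run* follows the seller's policy until the $A$-th refusal in the window, or to the end. A *hit* is a test, during the stopped run, of a buyer in a cell that contains a cut.

The variable $Z$ determines the types in all cut-free cells. So whether a hit occurs, and the whole stopped run if none does, is a function of $(Z,W)$. It is the same function in all four models.

**Lemma A2.** *In the ideal model, a hit has probability $o(1)$.*

*Proof.* Put $\lambda=\ln M$. Among at most $\ell$ buyers, the arrival times have a monotone subsequence of length $r$ with probability at most
$$2\binom{\ell}{r}\frac1{r!}\le2\left(\frac{e^2\ell}{r^2}\right)^r.$$
Take a union bound over the intervals of the window with integer endpoints. With probability at least $1-2(M+1)^2(e^2/\lambda^2)^\lambda=1-o(1)$, no such open interval of length $\ell$ contains a monotone subsequence longer than $\lambda\sqrt\ell$. Fix an arrival order with this property.

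By the Mecke formula, it suffices to add a point $\tau$ to $\mathcal P$ and show that the set of $\tau$ within distance $n$ of a tested buyer has length $o(M)$. Fix $s_0$, $y$, the other points, and $W$. This is legitimate because $s_M$ does not depend on $\tau$.

Testing buyer $i$ now reveals whether $\tau<i$, and one of the two answers is a refusal. Group the values of $\tau$ by the stopped run they produce. Each group is an interval with no tested buyer in its interior. The length in question is therefore at most $2n$ times the number of groups.

We claim the following. If $\tau$ is known to lie in an interval of length $\ell$, and at most $a$ refusals remain before stopping, then there are at most
$$(9\lambda^2\ell)^{1-2^{-a}}$$
continuations. This is clear for $a=0$.

For $a\ge1$, follow the branch on which every test interior to the current interval is accepted. Each such test moves one endpoint inward. The tests moving the left endpoint form an increasing subsequence, and the others form a decreasing one. Together they divide the interval into at most $3\lambda\sqrt\ell$ pieces, of lengths $\ell_j\ge1$.

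One piece gives the branch itself. On each other piece, a refusal has been used. With $b=2^{-(a-1)}$, induction and concavity bound the number of continuations by
$$\sum_j(9\lambda^2\ell_j)^{1-b}\le(3\lambda\sqrt\ell)^b(9\lambda^2\ell)^{1-b}=(9\lambda^2\ell)^{1-b/2}.$$
This proves the claim. Finally, $2n(9\lambda^2M)^{1-2^{-A}}=o(M)$. ∎

### Step 3: Proof of Lemma 3

Let $\mathcal E$ be the event that the stopped run has a hit or reaches $A$ refusals in the window. By rotation invariance and (2), the expected number of refusals in the real window is $(M+1)f\le\Lambda$. Markov's inequality and Lemmas A1 and A2 give
$$\Pr(\mathcal E)\le\Lambda/A+\omega$$
in both the real and the ideal model.

By the Mecke formula, the augmented model has density $|\mathcal P|/(\delta M)$ with respect to the ideal one. The second moment of this density is $1+1/(\delta M)\le5$. Outside $\mathcal E$, the deviator is never tested, because his cell contains a cut. Rotation invariance, Lemma A1, and the Cauchy–Schwarz inequality now yield
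$$q_t\le\sqrt{5(\Lambda/A+\omega)}+\omega.$$
Take $\Lambda=1$, pass to the limit along the instances, and then let $n,A\to\infty$. ∎

### Step 4: A potential paid for by refusals

Work in the ideal model. Reveal $s_0$, $y$, $u(M)$, and $W$ for free. Testing buyer $i$ reveals $u(i)$, and one of its two values is a refusal.

The points $0$, $M$, and the tested buyers divide the window into *gaps*. Each gap is even or odd according to its number of Poisson points. By the Markov property, given the history, the process in each gap is Poisson conditioned on that parity.

For $x>0$, define
$$a(x)=\tfrac12(\sinh x+xe^{-x}),\qquad b(x)=\tfrac12(\sinh x-xe^{-x}).$$
Give a gap of length $x/\delta$ the potential $a(x)/\cosh x$ if it is even, and $b(x)/\sinh x$ if it is odd. Both lie in $[0,1]$. The even potential satisfies
$$\frac{a(x)}{\cosh x}=\frac{\tanh x+x(1-\tanh x)}2\ge x(1-x).\tag{3}$$

Suppose a test splits a gap into parts of lengths $x/\delta$ and $z/\delta$.

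*Even gap.* The parts are both even or both odd, with weights $\cosh x\cosh z$ and $\sinh x\sinh z$. These sum to $\cosh(x+z)$. We have the identity
$$a(x)\cosh z+a(z)\cosh x+b(x)\sinh z+b(z)\sinh x=a(x+z)+\sinh x\sinh z.$$
So the expected increase in potential is $\sinh x\sinh z/\cosh(x+z)$.

*Odd gap.* The two weights are $\sinh x\cosh z$ and $\cosh x\sinh z$. These sum to $\sinh(x+z)$. We have the identity
$$b(x)\cosh z+b(z)\cosh x+a(x)\sinh z+a(z)\sinh x=b(x+z)+\sinh x\sinh z.$$
So the expected increase is $\sinh x\sinh z/\sinh(x+z)$.

Both identities follow from $e^z\sinh x+e^x\sinh z=\sinh(x+z)+2\sinh x\sinh z$.

In each case, the increase is at most the probability of the less likely outcome, hence at most the probability of a refusal. Let $T_w$ and $F_w$ count the accepted and refused tests in the window during the stopped run. Summing over tests gives
$$\mathbb E[\text{final total potential}]\le1+\mathbb EF_w.\tag{4}$$

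### Step 5: Proof of Lemma 2

Call a final gap *short* if its length is at most $\sqrt M$. Let $Q$ be the total length of the short even gaps. By (3) and (4),
$$\delta\,\mathbb EQ\le1+\mathbb EF_w+\delta^2M^{3/2}=1+\mathbb EF_w+o(1).$$

The short odd gaps have total length at most $\sqrt M\,|\mathcal P|$, and there are at most $\sqrt M$ long gaps. A cell containing a tested buyer is either covered by short gaps or contains an endpoint of a long gap. Such cells therefore have total length at most $Q+\sqrt M\,|\mathcal P|+4n\sqrt M$.

The ideal types are independent and uniform. In each cell, the number of high buyers thus differs from $n/2$ by $O(\sqrt n)$ in mean absolute value. Summing these deviations over all cells gives $\mathbb ET_w\le\frac12\mathbb EQ+O(M/\sqrt n)+o(M)$. Hence, in the ideal model,
$$2\delta\,\mathbb ET_w\le\mathbb EF_w+1+\omega.$$

By Lemmas A1 and A2, the real and ideal stopped runs can be coupled to agree except with probability $\omega$. Always $F_w\le A$ and $T_w\le M+1$. The real run is stopped with probability at most $\Lambda/A$. Rotation invariance then gives
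$$2\delta(M+1)h\le(M+1)f+1+O(\Lambda^2/A)+O(A+\Lambda)\,\omega.$$
Dividing by $(M+1)\varepsilon\ge\Lambda$, we obtain
$$\frac{2\delta h-f}{\varepsilon}\le\frac1\Lambda+O\!\left(\frac\Lambda A\right)+O\!\left(\frac{A+\Lambda}{\sqrt n}\right)+o(1).$$
Pass to the limit along the instances. Then let $n\to\infty$, $A\to\infty$, and $\Lambda\to\infty$, in this order. ∎

## Appendix C: Proof of Proposition 1

If $\gamma>1$, any cut costs more than the largest possible saving. Nobody cuts, and the undisclosed benchmark applies.

Now fix $\gamma\in(0,1)$ and put $\eta'=\min\{\eta/3,1/4\}$. It suffices to prove the claim for all late terms of an arbitrary sequence with $\varepsilon\to0$ and $N\varepsilon\to\infty$.

### Step 1: A constrained fixed point

Let $\mathcal R$ be the compact convex set of thin profiles with $|\delta/\varepsilon-1/2|\le\eta'$. Let $p_t$ be the probability that a buyer with option $t$ is offered $v_H$ when he cuts nothing. His benefit from exercising the option is $b_t=p_t-q_t$.

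Perturb the profile so that, with probability $\zeta>0$, each high buyer instead cuts a uniformly random set of his ties to high neighbors. Every history of the seller then has a Bayesian posterior. This posterior is continuous in $\rho$ and does not depend on her strategy.

Let $\mathcal B(\rho)$ be the set of rotation-invariant distributions over pure policies that are optimal after every history. It is nonempty, since we can average the rotations of a backward-induction policy. It is also convex and has a closed graph.

With $b_t$ evaluated in the perturbed game, Kakutani's theorem gives a fixed point of
$$(\rho,\pi)\longmapsto\Bigl(\operatorname*{arg\,max}_{\rho'\in\mathcal R}\sum_t\rho'_t\,\bigl(b_t(\rho,\pi)-\gamma\bigr)\Bigr)\times\mathcal B(\rho).$$

Let $\zeta\to0$ along a subsequence on which the fixed points and all posteriors converge. In the limit, $\rho$ still maximizes the displayed sum. The strategy $\pi$ is optimal after every history under the limiting beliefs, which obey Bayes' rule on path. In particular, $\pi$ is a rotation-invariant best response to $\rho$, so Lemmas 1–3 apply.

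### Step 2: The constraints do not bind

A buyer has option $t$ and cuts nothing with probability at least $1/16$. Therefore
$$p_t\le16h,\qquad1-p_t\le16(1/2-h).$$

Suppose $\max_tb_t>\gamma$ along a subsequence. Maximality forces $\delta=(1/2+\eta')\varepsilon$. Lemma 2 and (2) give
$$\varepsilon h\ge(1+2\eta')\varepsilon h-o(\varepsilon),$$
so $h=o(1)$. Then $b_t\le p_t=o(1)$ for every $t$, a contradiction.

Suppose $\max_tb_t<\gamma$ along a subsequence. Maximality forces $\delta=(1/2-\eta')\varepsilon$. Lemmas 1 and 2 give
$$2\eta'-o(1)\le S\le4\eta'h+o(1),$$
so $h=1/2-o(1)$. Then $p_t=1-o(1)$, and Lemma 3 gives $b_t=1-o(1)$. This contradicts $\gamma<1$.

Hence $\max_tb_t=\gamma$ eventually. The maximum of the sum is then zero, so $\rho_t>0$ only if $b_t=\gamma$.

### Step 3: Incentives and revenue

By Step 2, cutting nothing is at least as good as any single cut, and every option in use is equally good. A buyer with two high neighbors could also cut both ties. By Lemma 3, this saves at most
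$$p_t=b_t+q_t\le\gamma+o(1),$$
while it costs $2\gamma$. So $(\rho,\pi)$, with the limiting beliefs, is a PBE.

Finally, Lemma 2 yields $S\le2h(1-2\delta/\varepsilon)+o(1)\le2\eta'+o(1)$, which is eventually at most $\eta$. ∎

## Appendix D: Proof of Proposition 2

The seller can test the first arrival of each large cluster. After a refusal, she offers $v_H$ to all later arrivals who are outside that cluster and adjacent to it. She offers $v_L$ in all other cases.

A cluster that refuses is a low component, so its neighbors are high. There is thus exactly one refusal per large low component, and $\mathbb EF\le(1-\alpha)N/k$.

An exposed buyer is offered $v_H$ unless he precedes every member of the adjacent large low components. This has probability at most $1/k$, so $\mathbb ET\ge\alpha N(\theta_k(G)-1/k)$.

These bounds hold for any cuts. By (1), her equilibrium share is at least
$$\theta_k(G)-\frac{\alpha\varepsilon+1-\alpha}{\alpha\varepsilon k}\ge\theta_k(G)-\frac1{\alpha\varepsilon k}.\qquad∎$$

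## Appendix E: Proof of Proposition 3

Put $\mu=\min\{\alpha,1-\alpha\}$. Let $\kappa=\kappa(D,k)$ bound the number of connected sets of at most $k$ buyers that contain a given buyer.

For a set $U$ of buyers, let $z(U)$ count its partitions into connected *pieces* of size at most $k$. For $i\notin U$,
$$z(U)\le z(U\cup\{i\})\le\kappa\,z(U).\tag{5}$$
The first inequality adds $i$ as a singleton. The second sums over the piece containing $i$ and applies the first.

### Step 1: Construction of signals and strategies

Given the type profile $\sigma$, let $B$ be the union of the large low components and $X$ the set of exposed buyers. Let $Y$ contain all remaining buyers, and let $U$ be the high buyers in $Y$.

Choose one of the $z(U)$ partitions uniformly. In the *base data* $x^0$, the open ties are the low–low ties and the ties within pieces.

We obtain the *final data* $x$ by adding a parity check. If $X$ spans fewer than $D$ ties, set $x=x^0$. Otherwise, also open the first $j$ of those ties in a fixed order. Here $j\in\{0,\dots,D\}$ makes the total number of open ties divisible by $D+1$.

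Assign each closed high–high tie to its endpoint of smaller index. A high buyer's signal is his set of assigned ties, and his strategy is to cut exactly those.

Clusters inside $X$ have at most $D+1\le k$ buyers. Hence the large clusters of $x$ are exactly the large low components, and no two are adjacent. So $x$ determines $B$, $X$, and $x^0$. Conversely, $x^0$ determines $x$.

Call a history *consistent* if it is possible when the buyers follow their signals. The seller behaves as follows.

- At consistent histories she uses Bayes' rule. She offers $v_H$ to exactly the set $X$ read from the data, and continues optimally if she has herself deviated.
- At other histories, she believes that the clusters containing a refusal are low and that all other buyers are high. She prices accordingly, which is optimal under this belief.

### Step 2: The seller's optimality

Given consistent data, $B$ is low and $X$ is high. The compatible profiles are those in which each cluster of $Y$ has one type and no two adjacent clusters are low. Their posterior weights are proportional to $\Pr(\sigma)/z(U)$. By (5), changing $r$ types in $Y$ changes this weight by a factor of at most $(\kappa/\mu)^r$.

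Consider any policy. A test in a cluster $C\subseteq Y$ is *fresh* if $C$ has not been tested and no adjacent cluster has refused.

At a fresh test, take a profile that agrees with the history and in which $C$ is high. Make $C$ low and make all its adjacent low clusters high. The new profile is compatible with the data. It also agrees with the history, because none of the changed clusters has been tested.

This map changes at most $k+Dk^2$ types and is at most $2^{Dk}$-to-one. Each fresh test is therefore refused with conditional probability at least
$$\xi=\Bigl(1+2^{Dk}(\kappa/\mu)^{k+Dk^2}\Bigr)^{-1}.$$
Thus the expected number of fresh tests is at most $\mathbb EF/\xi$.

Let $T_Y$ count the accepted tests in $Y$. Each lies in a cluster that had a fresh test or is adjacent to a refusing cluster of $Y$. Consequently,
$$\mathbb ET_Y\le(k/\xi+Dk^2)\,\mathbb EF.$$
Set $\varepsilon_0=(k/\xi+Dk^2)^{-1}$. For $\varepsilon\le\varepsilon_0$, no policy earns more than $Nv_L+\Delta|X|$ given the data. The prescribed policy attains this amount, so it is optimal at every history it reaches.

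### Step 3: The buyers' optimality

If a high buyer $i$ follows his signal, he pays $v_H$ exactly when he is exposed.

An exposed buyer still pays $v_H$ after any deviation. Indeed, he remains adjacent to a large cluster other than his own. Either the history is consistent and the seller places him in $X$, or it is inconsistent and she believes him high. No deviation therefore lowers his price in any state, and only deviations with fewer cuts could be profitable.

Such a deviation saves at most $D\gamma$. Since each closed high–high tie is assigned to just one endpoint, it increases the number of open ties by between $1$ and $D$.

Suppose $X$ spans at least $D$ ties. Then the new data are inconsistent. For if they were consistent, their exposed set would contain $X$, and their number of open ties would be divisible by $D+1$, which it is not. The deviation thus raises his price from $v_L$ to $v_H$ on the event
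$$\mathcal H=\{\,i\notin X\text{ and }X\text{ spans at least }D\text{ ties}\,\}.$$

It remains to bound the probability of $\mathcal H$ given his information. Fix his neighbors' types and a possible signal $R$. Let $C$ consist of $i$ and his high neighbors of larger index whose ties to him are not in $R$.

Put $d=(D+1)(k+3)$ and $N_0=D^{d+1}$. Since $N\ge N_0$, some shortest path from $i$ has length $d$. Writing $H$ and $L$ for the two types, consider three events:

1. All buyers at distance two from $i$ are high.
2. Along that path, from distance three onward, the types read $L^{k+1}(HH\,L^{k+1})^D$.
3. The set $C$ is a piece of the partition.

Given the neighbors' types, the first two have joint probability at least $\mu^{D^2+d}$. The second gives $D$ ties within $X$.

The first confines every low component adjacent to $C$ to the neighbors of $i$, so these components are not large and $C\subseteq U$. The set $C$ is connected and has at most $D+1\le k$ buyers. By (5), the third event then has conditional probability $z(U\setminus C)/z(U)\ge\kappa^{-(D+1)}$.

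Together, the three events imply both $\mathcal H$ and the signal $R$. Hence
$$\Pr(\mathcal H\mid\text{his information})\ge\mu^{D^2+d}\kappa^{-(D+1)}.$$
Let $\gamma_0$ be this bound divided by $D$. For $\gamma\le\gamma_0$, no deviation is profitable. The profile is therefore a PBE, and
$$S=\frac{\mathbb E|X|}{\alpha N}=\theta_k(G).\qquad∎$$
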